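# Reaching and recognizing the stable sign of reweighted $\ell_1$ methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterates of iteratively reweighted $\ell_1$ methods for $\ell_p$ regularization are known to have a constant sign after finitely many iterations. We ask how many signs can come before the final one, and whether the final one can be recognized. We answer both questions for the least squares loss. The classical method, started at the origin, can visit $2^{n-2}$ of the $2^n$ open orthants, however the smoothing parameter is reduced. Deciding whether the current sign is the final sign is PSPACE-hard. One family of instances, with design matrices within $2^{-n}$ of the identity, proves this simultaneously for the proximal and Newton models, for all admissible step sizes, and for geometric and "smart" updates of the smoothing parameter.

## 1 Introduction

Sparse regression is used to select variables, so the support and signs of a computed solution often matter more than its digits. This paper concerns the problem

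$$\min_{x\in\mathbb R^n}\ F(x):=f(x)+\lambda\sum_{i=1}^n|x_i|^p\qquad\text{with } f(x)=\tfrac12\|Ax-y\|_2^2, \tag{P}$$

where $0<p<1$ and $\lambda>0$. Global minimization of (P) is strongly NP-hard [7]. A common substitute is the iteratively reweighted $\ell_1$ (IRL1) method [4, 5, 6]. It replaces $|x_i|^p$ by $p(|x_i^k|+\epsilon_i^k)^{p-1}|x_i|$ and solves the resulting convex problem.

Wang, Zeng and Wang [1] proved that $\operatorname{sign}(x^k)$ eventually equals a fixed vector $s$, the *stable sign*. From then on IRL1 is a smooth method on a subspace, and the convergence rates in [2, 3] rest on this fact. In the experiments of [1] the support settled early in almost every run. These theorems do not limit the number of sign changes, and they do not let a user tell whether the last change has occurred. For strongly convex nondegenerate problems, by contrast, the identification time has explicit bounds [8].

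The closest negative results that we know concern other algorithms. Mairal and Yu [9] showed that the Lasso regularization path can contain exponentially many sign patterns. PSPACE-hardness of prediction is known for the simplex method [10], the $k$-means method [11] and online gradient descent [12], where the computation is driven by discrete pivots or changing losses. Finding any KKT point of a box-constrained quadratic program is CLS-complete [13]. In our hard instances the loss is fixed, and the whole computation takes place inside one open orthant, where (P) is analytic.

We borrow three ideas. Evaluating a quantified formula by successive layers of integration is the idea of Kawamura's theorem on Lipschitz differential equations [14]. Making a symmetric interaction act in one direction, through rapidly decreasing weights, appears in [15, 13]. The map in Section 2.2 is a variant of Boole's transformation $t\mapsto t-1/t$ [16].

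### 1.1 Key contributions

- We construct instances on which IRL1 with exact subproblems visits a quarter of all open orthants (Theorem 2.3).
- We prove that it is PSPACE-hard to decide whether an iterate already has the stable sign, and even whether the stable sign contains a zero (Theorem 3.5). This holds for nearly orthonormal designs. Unless NP = PSPACE, stability of the sign therefore has no general certificate that can be checked in polynomial time.
- We show that hardness persists for exact subproblems under the usual initialization, in which the first iterate is a Lasso solution (Corollary 3.6).

### 1.2 Notation

The all-ones vector is $\mathbf 1$, and $a\circ b$ is the entrywise product. Signs and inequalities of vectors are entrywise, and $\|\cdot\|$ is the Euclidean or spectral norm. We put $\alpha=1-p$ and

$$F(x,\epsilon)=f(x)+\lambda\sum_i(|x_i|+\epsilon_i)^p .$$

A quantified Boolean formula is $\Psi=\mathsf Q_1v_1\cdots\mathsf Q_mv_m\,\psi(v)$, where $\mathsf Q_j\in\{\forall,\exists\}$ and $\psi$ is a formula in $\wedge,\neg$ with $|\psi|$ leaves. Computing its truth value $[\Psi]\in\{0,1\}$ is PSPACE-complete [17].

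## 2 Iteratively reweighted $\ell_1$ methods

We use the framework of [1] with quadratic local models.

> **Algorithm 1 (IRL1).** Given $x^0$, $\epsilon^0>0$ and $\mu\in(0,1)$, repeat for $k=0,1,\dots$
>
> 1. Set $w_i^k=p(|x_i^k|+\epsilon_i^k)^{p-1}$.
> 2. Let $x^{k+1}$ minimize $\nabla f(x^k)^T(x-x^k)+\frac12(x-x^k)^TB^k(x-x^k)+\lambda\sum_iw_i^k|x_i|$.
> 3. Choose $0<\epsilon^{k+1}\le\epsilon^k$, with $\epsilon_i^{k+1}\le\mu\epsilon_i^k$ whenever $x_i^{k+1}\neq0$.

Step 3 covers geometric reduction and also the smart rule of [1], which freezes $\epsilon_i$ on zero components.

**Assumption 2.1.** Each $B^k$ is either $\beta_kI$ (*proximal model*) or $A^TA+\Gamma_kI$ with $\Gamma_k\ge0$ (*Newton model*). The sequence $\{B^k\}$ is bounded, and $2B^k-A^TA\succeq\delta I$ for some $\delta>0$ and all $k$.

We call $B^k\equiv A^TA$ the *exact model*. Its subproblem is a weighted Lasso.

### 2.1 Locally stable sign

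The next result is from [1, Section 2]. We recall the argument because our condition on $B^k$ is slightly weaker.

**Proposition 2.2.** *Under Assumption 2.1, $F(x^k,\epsilon^k)$ is nonincreasing, $\{x^k\}$ is bounded, and $\operatorname{sign}(x^k)$ eventually equals a fixed $s$. Every cluster point $x^*$ has sign $s$, and $\nabla_iF(x^*)=0$ whenever $s_i\ne0$.*

*Proof.* Let $\Delta^k=x^{k+1}-x^k$. Concavity of the penalty and optimality in step 2 give

$$F(x^k,\epsilon^k)-F(x^{k+1},\epsilon^{k+1})\ge(\Delta^k)^T(B^k-\tfrac12A^TA)\Delta^k .$$

So $\{x^k\}$ is bounded, $\Delta^k\to0$, and there is a constant $C$ such that $\lambda w_i^k>C$ forces $x_i^{k+1}=0$. In that case $w_i^{k+1}\ge w_i^k$, and the component stays zero. A component that is nonzero infinitely often thus has bounded weights and $\epsilon_i^k\to0$. Hence it is eventually bounded away from zero, and its sign settles. Taking limits in the optimality condition gives the last claim. ∎

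### 2.2 Exponentially many sign changes

**Theorem 2.3.** *Let $p\in(0,1)$, $\lambda>0$ and $n\ge3$. There are a nonsingular $A\in\mathbb R^{n\times n}$ and a vector $y$ such that every run of Algorithm 1 with the exact model, $x^0=0$ and $\epsilon^0=\mathbf 1$ visits at least $2^{n-2}$ open orthants.*

*Proof.* Let $m=n-2$. We first build a triangular recursion with the required behavior, and then approximate it by IRL1.

*Step 1: the recursion.* The map $T(t)=t-\operatorname{sign}(t)|t|^{-\alpha}$ sends each open half-line onto $\mathbb R$. By taking preimages, we find for every $\pi\in\{\pm1\}^m$ a number $t_\pi$ with $\operatorname{sign}T^{j-1}(t_\pi)=\pi_j$ for $1\le j\le m$. Put $\bar t=2+\max_\pi|t_\pi|$.

Given $h>0$ and $b\in\mathbb R^m$, define $z^k=(z_0^k,\dots,z_m^k)$ by $z^1=(1+h^2\bar t,1,\dots,1)$ and

$$\begin{aligned}
z_0^{k+1}&=1-h^3+\big(1-(z_0^k)^{-\alpha}\big)/\alpha,\\
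z_1^{k+1}&=(z_0^{k+1}-1)/h^2+b_1,\\
z_{j+1}^{k+1}&=z_j^{k+1}-u_j^{k+1}+b_{j+1}\qquad(1\le j<m),
\end{aligned}$$

where $u_j^{k+1}=\operatorname{sign}(z_j^{k+1})|z_j^k|^{-\alpha}$.

Let $t^k=(z_0^k-1)/h^2$. For $k>j\ge1$, the value $z_j^k$ is a function of $t^{k-j+1},\dots,t^k$ and $b$. When these arguments equal $t_\pi$ and $b=0$, the function is continuous and has value $T^{j-1}(t_\pi)$. So there is $\zeta\in(0,1)$ with the following property: if $\|b\|_\infty\le\zeta$ and $m$ consecutive values $t^k$ lie within $\zeta$ of $t_\pi$, then $(z_1,\dots,z_m)$ has sign $\pi$ at the last of these indices.

While $|t^k|\le\bar t$, Taylor expansion gives $t^{k+1}=t^k-h+O(h^2)$. Fix $h$ so small that $t^k$ decreases from $\bar t$ to below $-\bar t$, spends $m$ consecutive steps within $\zeta$ of every $t_\pi$, and keeps $z_0^k>0$. Let $K$ be the first index with $t^K<-\bar t$.

Choose $b_1,\dots,b_m\in[-\zeta,\zeta]$ in turn so that $z_j^k\ne0$ for all $k\le K$. Each choice has to avoid only finitely many values. Then $z^1,\dots,z^K$ visit $2^m$ open orthants. By substitution, the recursion takes the form

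$$z^{k+1}=\bar z-Lu^{k+1}, \tag{2.1}$$

where $L$ is lower triangular with diagonal $(1/\alpha,0,\dots,0)$.

*Step 2: symmetrization.* For small $\theta>0$, let $\Sigma=\operatorname{diag}(\sigma_0,\dots,\sigma_m)$ with $\sigma_j^p=\theta^{j-m-1}$. Define

$$L^\theta_{jj}=L_{jj}+\theta^{1/4},\qquad L^\theta_{ij}=L_{ij},\quad L^\theta_{ji}=\theta^{i-j}L_{ij}\quad(i>j).$$

The matrix $\Sigma^{p/2}L^\theta\Sigma^{-p/2}$ is symmetric. Its diagonal entries are at least $\theta^{1/4}$, and its other entries are $O(\theta^{1/2})$. Hence $G=(\lambda p)^{-1}\Sigma L^\theta\Sigma^{1-p}$ is symmetric positive definite. Also $L^\theta\to L$ and $\sigma_j\to\infty$ as $\theta\to0$.

*Step 3: the instance.* Introduce one more variable $x_*$, and take the loss

$$\tfrac12\|G^{-1/2}(x-\Sigma\bar z)\|^2+\tfrac12(x_*-\Xi-c^Tx)^2. \tag{2.2}$$

A point with no zero entry and $x_*>0$ solves the $k$th subproblem exactly when

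$$x=\Sigma\bar z-\lambda G\big(w^k\circ\operatorname{sign}(x)+w_*^kc\big),\qquad x_*=\Xi+c^Tx-\lambda w_*^k. \tag{2.3}$$

All weights equal $p$ at $k=0$. With $c=(\lambda pG)^{-1}\Sigma(\bar z-z^1)-\mathbf 1$ and $\Xi$ large, we get $x^1=\Sigma z^1$.

For $1\le k<K$, define candidate iterates by (2.3) with $\operatorname{sign}(z^{k+1})$ in place of $\operatorname{sign}(x)$. In the variables $\tilde z=\Sigma^{-1}x$ they satisfy

$$\tilde z^{k+1}=\bar z-L^\theta\tilde u^{k+1}-\lambda w_*^k\Sigma^{-1}Gc,\qquad \tilde u_j^{k+1}=\operatorname{sign}(z_j^{k+1})\big(|\tilde z_j^k|+\epsilon_j^k/\sigma_j\big)^{-\alpha}.$$

Let $\Xi\to\infty$, which sends $x_*^k\to\infty$ and $w_*^k\to0$, and then let $\theta\to0$. By induction on $k$ and (2.1), $\tilde z^k\to z^k$ for $k\le K$, uniformly over all $\epsilon^k\le\mathbf 1$. For small $\theta$ and then large $\Xi$, the candidates therefore have the assumed signs. They satisfy (2.3), so they are the actual iterates. ∎

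## 3 Connection with quantified Boolean formulas

The purpose of this section is to prove that

$$\boxed{\text{recognizing the stable sign is PSPACE-hard.}}$$

We turn a formula into a signal, the signal into a triangular differential equation, and the equation into an instance of (P).

### 3.1 Formulas as signals

A *program* is a list of signals $g_1,\dots,g_J:[0,\infty)\to[-1,1]$. Each is obtained from earlier ones by one of three operations:

- an affine combination with dyadic coefficients, whose linear part has $\ell_1$ norm at most 5 (constants are allowed);
- a square;
- a filter $(\mathcal K_\kappa g)(\tau)=\kappa\int_0^\tau e^{-\kappa(\tau-\tau')}g(\tau')\,d\tau'$, with an integer $\kappa\ge1$.

Products are available, since $ab=(\frac{a+b}2)^2-(\frac{a-b}2)^2$.

**Lemma 3.1.** *From $\Psi$ one can construct in polynomial time a program such that*

$$\big|g_J(\tau)-[\Psi](e^{-\tau}-e^{-2\tau})\big|\le\tfrac1{100}\qquad\text{for all }\tau\ge0.$$

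*Proof.* We use the clock $t=\mathcal K_11=1-e^{-\tau}$ and the norm

$$\|g\|_*=\int_0^\infty|g|e^{-2\tau}d\tau=\int_0^1|g|(1-t)\,dt.$$

Filters preserve the range $[0,1]$ and are nonexpansive in this norm. Let $\ell$ be the least integer with $5^m(5|\psi|+3)2^{-\ell}\le1/100$. Put $J_0=2m\ell$ and $\zeta=2^{-J_0-\ell}$.

*Digits.* The polynomial $S(a)=3a^2-2a^3$ preserves $[0,1]$ and satisfies $S(1-a)=1-S(a)$. For $a\le\frac12$, it maps the odds $o=a/(1-a)$ to

$$o^2(3+o)/(1+3o)\le o^{3/2},$$

where the inequality is $(1-\sqrt o)^3\ge0$. Thus its $M$th iterate satisfies $S^M(a)\le a$ on $[0,\frac12]$, and $S^M(a)\le\exp(-2\zeta(3/2)^M)$ on $[0,\frac12-\zeta]$. Choose $M=O(J_0)$ so that the last bound is at most $2^{-J_0}\zeta$. Define

$$r_0=t,\qquad X_i=S^M(r_{i-1}),\qquad r_i=2r_{i-1}-X_i\qquad(1\le i\le J_0).$$

All these signals lie in $[0,1]$.

Let $\delta_i(t)$ be the $i$th binary digit of $t$, and suppose that $t$ is at distance at least $2\zeta$ from $2^{-J_0}\mathbb Z$. By induction, $|X_i-\delta_i|\le2^{-J_0}\zeta$, and $r_i$ is within $(2^i-1)2^{-J_0}\zeta$ of the fractional part of $2^it$. The excluded values of $t$ have measure at most $4\cdot2^{-\ell}$. Hence $\|X_i-\delta_i\|_*\le5\cdot2^{-\ell}$.

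*Quantifiers.* Let $\Psi_j(t)$ be the truth value of $\mathsf Q_{j+1}v_{j+1}\cdots\mathsf Q_mv_m\,\psi$ when $v_i=\delta_{2i\ell}(t)$ for $i\le j$. Let $\bar\Psi_j\in\{0,\frac12,1\}$ be its average over the two values of $v_j$. Then $\Psi_{j-1}=P_j(\bar\Psi_j)$, where

$$P_j(a)=\begin{cases}a(2a-1)^2,&\mathsf Q_j=\forall,\\ 1-(1-a)(2a-1)^2,&\mathsf Q_j=\exists.\end{cases}$$

Both polynomials preserve $[0,1]$ and are 5-Lipschitz there.

Obtain $Y_m$ from $\psi$ by replacing $v_i$ with $X_{2i\ell}$, conjunctions with products, and $\neg a$ with $1-a$. Then $\|Y_m-\Psi_m\|_*\le5|\psi|2^{-\ell}$. For $j=m,\dots,1$, set

$$Y_{j-1}=P_j(\mathcal K_{\kappa_j}Y_j),\qquad\kappa_j=2^{(2j-1)\ell}.$$

Consider a dyadic $t$-interval of length $2^{-2(j-1)\ell}$, entered at time $\tau_0$. On it $\bar\Psi_j$ is constant, and $\Psi_j-\bar\Psi_j$ is a square wave whose $t$-integral over any subinterval is at most $2^{-2j\ell}$ in modulus. With respect to $dt'$, the filter has the weight $\kappa_je^{-\kappa_j(\tau-\tau')}e^{\tau'}$. This weight is increasing and at most $\kappa_je^\tau$. The second mean value theorem gives, on the interval,

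$$|\mathcal K_{\kappa_j}\Psi_j-\bar\Psi_j|\le e^{-\kappa_j(\tau-\tau_0)}+2^{-\ell}e^\tau .$$

Summing over the intervals,

$$\|\mathcal K_{\kappa_j}\Psi_j-\bar\Psi_j\|_*\le2^{2(j-1)\ell}/\kappa_j+2^{-\ell}=2\cdot2^{-\ell}.$$

It follows that $\|Y_{j-1}-\Psi_{j-1}\|_*\le5(\|Y_j-\Psi_j\|_*+2\cdot2^{-\ell})$. The choice of $\ell$ yields $\|Y_0-[\Psi]\|_*\le1/100$.

Finally, take $g_J=\mathcal K_1((1-t)^2Y_0)$. Since $(1-t)^2=e^{-2\tau}$ and $\mathcal K_1e^{-2\tau}=e^{-\tau}-e^{-2\tau}$, the error at any time is at most $\|Y_0-[\Psi]\|_*$. ∎

### 3.2 Signals as cascades

A *cascade* is a vector field on $\mathbb R^N$ of the form

$$\mathcal G_i(z)=b_i+\sum_{j<i}L_{ij}z_j-d_iz_i-q_iz_i^2,\qquad d_i\ge1,\quad q_i\ge0. \tag{3.1}$$

An *$\eta$-trajectory* is a Lipschitz curve $z:[0,\bar\tau]\to\mathbb R^N$ with $z(0)=0$ and $\|\dot z-\mathcal G(z)\|_\infty\le\eta$ almost everywhere.

**Proposition 3.2.** *From $\Psi$ one can compute in polynomial time a rational cascade with $q_N=10$ and a number $\eta\in(0,1)$ such that every $\eta$-trajectory has the following properties.*

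1. *$|z_i|\le6$ for $i<N$, and $z_N\le6$.*
2. *If $\Psi$ is false, then $z_N\ge-6$.*
3. *If $\Psi$ is true, then $\bar\tau<2$.*

*Proof.* We allow nonzero initial values for now and shift them to zero at the end. Take the program of Lemma 3.1. Let $\rho$ be the largest power of $\frac12$ that is at most $51^{-J}/100$ and at most $1/\kappa$ for every filter. Put $\eta=\rho$.

We construct affine forms $\hat g_j$ in the cascade variables such that, along every $\eta$-trajectory,

$$|\hat g_j-g_j|\le51^j\rho,\qquad |d\hat g_j/d\tau|\le\rho^{-2j}. \tag{3.2}$$

At step $j$, the earlier forms have error at most $\varepsilon=51^{j-1}\rho$, Lipschitz constant at most $\Lambda=\rho^{-2(j-1)}$, and modulus at most 2.

*Affine combination.* Take the same combination of the forms. The bounds become $5\varepsilon$ and $5\Lambda$.

*Filter of $g$.* Add a variable with $\dot z=\kappa(\hat g-z)$ and $z(0)=0$, and let $\hat g_j=z$. Its error is at most $\varepsilon+\eta$. Hence $|z|\le3$ and $|\dot z|\le5\kappa+\eta\le\rho^{-2}$.

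*Square of $g$.* Add a variable with

$$\dot z=\Lambda\rho^{-2}r,\qquad r:=\hat g-z-\rho z^2 .$$

By bisection, choose a multiple $z(0)$ of $\rho^3$ in $(-3,3)$ with $|r(0)|\le\rho^2$. While $|z|\le3$, we have $1+2\rho z\in[\frac12,2]$. Therefore, where $r\neq0$,

$$\tfrac{d}{d\tau}|r|\le\Lambda+2\eta-\tfrac12\Lambda\rho^{-2}|r| ,$$

so $|r|\le7\rho^2$. This in turn keeps $|z|<3$, because $|z|=3$ would give $|r|\ge1-9\rho$.

Let $\hat g_j=(\hat g-z)/\rho=z^2+r/\rho$. Since $|z-\hat g|\le10\rho$, its error is at most $4(\varepsilon+10\rho)+7\rho\le51\varepsilon$. Its Lipschitz constant is at most $9\Lambda/\rho$. This proves (3.2).

Add a last variable with

$$\dot z_N=10(1-z_N^2-20\hat g_J),\qquad z_N(0)=1 .$$

The form $\hat g_J$ is within $1/50$ of $[\Psi](e^{-\tau}-e^{-2\tau})$, so $z_N\le2$ always. If $\Psi$ is false, the right side is at least 6 at $z_N=0$, so $z_N\ge0$.

If $\Psi$ is true, then $\hat g_J\ge\frac29-\frac1{50}>\frac15$ on $[\ln\frac32,\ln3]$, and there $\dot z_N\le-10(1+z_N^2)$. A trajectory defined on this whole interval would make $\arctan z_N$ decrease by at least $10\ln2>\pi$. Hence $\bar\tau<\ln3$.

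Now subtract the initial values. The coefficients $d_i$ become $\kappa$, $\Lambda\rho^{-2}(1+2\rho z(0))$ and $20$ for the three kinds of variable, so the system has the form (3.1). All coefficients are dyadic and have polynomially many digits. ∎

### 3.3 Cascades as $\ell_p$ problems

Fix a rational $p\in(0,1)$, and put $\lambda=1/(p\alpha)$ and $c_p=1-p/2$. For $t>-1$ define

$$\varphi(t)=\tfrac12t^2+\lambda\big((1+t)^p-1-pt\big).$$

Then $\varphi''(t)=1-(1+t)^{p-2}$ is concave and vanishes at 0, and $\varphi'(t)=c_pt^2+O(t^3)$. Thus loss and penalty cancel to second order and leave a cubic term. Each cascade variable will use two coordinates, and its direction in their plane will set the strength of the cubic term.

Take the cascade of Proposition 3.2, and let $C_0\ge1$ bound the moduli of its coefficients. Set

$$\Theta=\lceil200NC_0^2/\eta\rceil,\qquad a_i=\Theta^{3N-i}\ (i<N),\qquad a_N=\Theta,\qquad R=a_1/a_N\ge\Theta,$$

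and $D=\operatorname{diag}(a_i)$. Let $H$ be symmetric, with $H_{ii}=d_i$ and $H_{ij}=-L_{ij}a_i/a_j$ for $j<i$. Diagonal dominance gives $\frac12I\preceq H\preceq2C_0I$.

Let $n=2N$. Let the $i$th column of $V\in\mathbb Q^{n\times N}$ be a unit vector $(\cos\vartheta_i,\sin\vartheta_i)$ placed in rows $2i-1$ and $2i$, such that

$$\tilde q_i:=c_pa_i(\cos^3\vartheta_i+\sin^3\vartheta_i)\qquad\text{satisfies}\qquad|\tilde q_i-q_i|\le\eta/(4R^2).$$

This is possible because $q_i/(c_pa_i)\in[0,1]$, while $\cos^3+\sin^3$ runs from $-1$ to $1$ on $[-\pi/2,0]$. Bisection in $\tan(\vartheta_i/2)$ finds such rational columns in polynomial time. We have $V^TV=I$.

The last parameter is a small $\gamma>0$. Put $\omega=\gamma^3$, $\bar\epsilon=\omega^4$, $g^0=-\omega^2VDb$, and

$$A=I+\tfrac12\big(\omega VHV^T+\gamma(I-VV^T)\big),\qquad y=A\mathbf 1+A^{-1}(\lambda p\mathbf 1-g^0). \tag{3.3}$$

With $\gamma'=\gamma+\gamma^2/4$, we have

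$$E:=A^TA-I=V(\omega H+\tfrac14\omega^2H^2)V^T+\gamma'(I-VV^T)\succeq\tfrac\omega2I .$$

For $x=\mathbf 1+\xi>0$, direct expansion gives

$$F(x)-F(\mathbf 1)=(g^0)^T\xi+\tfrac12\xi^TE\xi+\sum_l\varphi(\xi_l). \tag{3.4}$$

In the rest of this subsection, $O(\cdot)$ hides a factor whose logarithm is bounded by a fixed polynomial in the length of $\Psi$. The factor does not depend on $\gamma$, on $k$, or on the choices made in Algorithm 1. Every smallness condition on $\gamma$ below can therefore be met with polynomially many digits. We also require $\gamma\le2^{-n}$.

Write the iterates as

$$x^k=\mathbf 1+\omega VDz^k+\nu^k,\qquad V^T\nu^k=0 .$$

In the Newton model put $\beta_k=1+\Gamma_k$. In both models $\beta_k\ge\frac12$ and $\{\beta_k\}$ is bounded, so $\tau_k:=\sum_{l<k}\omega/\beta_l\to\infty$. Define the box

$$\mathcal X=\{z:\ |z_i|\le6\ (i<N),\ -R\le z_N\le6\}.$$

**Lemma 3.3.** *Let Assumption 2.1 hold, with $x^0=\mathbf 1$ and $\epsilon^0\le\bar\epsilon\mathbf 1$. If $z^0,\dots,z^k\in\mathcal X$, then*

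$$x^{k+1}>0,\qquad \|\nu^{k+1}\|\le\gamma\omega,\qquad \|z^{k+1}-z^k\|\le1,$$

*and the piecewise linear curve through $(\tau_l,z^l)$, $l\le k+1$, is an $\eta$-trajectory. This remains true if each $\nabla f(x^l)$ is perturbed by a vector of norm at most $\bar\epsilon$.*

*Proof.* We use induction on $k$, so $\|\nu^k\|\le\gamma\omega$ and $x^k=\mathbf 1+O(\omega)$. Let $\nabla^k=\nabla f(x^k)+\lambda w^k$, including any perturbation. Then $\nabla^k=\nabla F(x^k)+O(\bar\epsilon)$. Differentiating (3.4) gives

$$(I-VV^T)\nabla^k=\gamma'\nu^k+O(\omega^2),\qquad D^{-1}V^T\nabla^k=-\omega^2\big(\tilde{\mathcal G}(z^k)+O(\gamma)\big), \tag{3.5}$$

where

$$\tilde{\mathcal G}_i(z)=\mathcal G_i(z)+(q_i-\tilde q_i)z_i^2+\sum_{j>i}L_{ji}(a_j/a_i)^2z_j .$$

On $\mathcal X$ the second term is at most $\eta/4$ in modulus. Each summand of the third is at most $6C_0/\Theta^2$ in modulus; for $j=N$ this follows from $a_N^2R/a_i^2\le\Theta^{-N-2}$. Hence $\|\tilde{\mathcal G}-\mathcal G\|_\infty\le\eta/2$ on $\mathcal X$.

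The point $x^k-(B^k)^{-1}\nabla^k$ is positive. It therefore satisfies the optimality condition of the subproblem and equals $x^{k+1}$.

In both models, $B^k$ preserves the range of $V$ and its orthogonal complement. Its inverse is $\beta_k^{-1}(I+O(\omega))$ on the former, and a scalar $1/\beta_k'\in(0,2]$ on the latter. By (3.5),

$$\nu^{k+1}=\Big(1-\frac{\gamma'}{\beta_k'}\Big)\nu^k+\frac{O(\omega^2)}{\beta_k'},\qquad \frac{z^{k+1}-z^k}{\tau_{k+1}-\tau_k}=\tilde{\mathcal G}(z^k)+O(\gamma).$$

The first identity preserves $\|\nu\|\le\gamma\omega$, because $O(\omega^2)=O(\gamma^6)\le\gamma^5\le\gamma'\gamma\omega$. The second gives $z^{k+1}-z^k=O(\omega)$. On the new segment the slope thus differs from $\mathcal G$ by at most $\eta/2+O(\gamma)\le\eta$. ∎

If $\Psi$ is true, the iterates must leave $\mathcal X$, and the approximation then stops being useful. The following lemma determines the outcome without tracking them further.

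**Lemma 3.4.** *If $x$ has no zero entry and $\|\nabla F(x)\|\le\bar\epsilon$, then $F(x)\ge F(\mathbf 1)-\Theta a_1^2\omega^3$.*

*Proof.* We may assume $F(x)\le F(\mathbf 1)$, so that $\xi=x-\mathbf 1=O(1)$. If $x_l<0$, then $\xi_l<-1$ and

$$\nabla_lF(x)=\xi_l+(E\xi)_l+g^0_l-\lambda p-\lambda p|x_l|^{p-1}\le-1+O(\gamma),$$

contrary to the hypothesis. Hence $x>0$.

The function $3\varphi(t)-t\varphi'(t)$ and its derivative vanish at 0. Its second derivative is $\varphi''(t)-t\varphi'''(t)$, which is at least $\varphi''(0)=0$ by concavity of $\varphi''$. So the function is nonnegative. By (3.4),

$$F(x)-F(\mathbf 1)-\tfrac13\xi^T\nabla F(x)\ \ge\ \tfrac23(g^0)^T\xi+\tfrac16\xi^TE\xi\ \ge\ -\frac{4\|g^0\|^2}{3\omega}\ \ge\ -\tfrac43NC_0^2a_1^2\omega^3 .$$

Since $\xi^T\nabla F(x)=O(\omega^4)$ and $\Theta\ge200NC_0^2$, the claim follows. ∎

**Theorem 3.5 (Hardness of the stable sign).** *Fix a rational $p\in(0,1)$ and let $\lambda=1/(p(1-p))$. From $\Psi$ one can compute in polynomial time rational $A$, $y$ and $\bar\epsilon>0$, with $\|A-I\|\le2^{-n}$, such that the following holds for every run of Algorithm 1 under Assumption 2.1 with $x^0=\mathbf 1$ and $\epsilon^0\le\bar\epsilon\mathbf 1$.*

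1. *If $\Psi$ is false, then $\operatorname{sign}(x^k)=\mathbf 1$ for all $k$.*
2. *If $\Psi$ is true, then the stable sign has a zero entry.*

*In particular, deciding whether $\operatorname{sign}(x^0)$ is the stable sign is PSPACE-hard.*

*Proof.* Use the data (3.3). If $\Psi$ is false, Lemma 3.3 and parts 1 and 2 of Proposition 3.2 show by induction that $z^k\in\mathcal X$ and $x^k>0$ for all $k$.

Suppose that $\Psi$ is true. Since $\tau_k\to\infty$, Lemma 3.3 and part 3 of Proposition 3.2 give a first index $k$ with $z^k\notin\mathcal X$. By Lemma 3.3 and part 1, the point $z=z^k$ satisfies $|z_i|\le6$ for $i<N$ and $-R-1\le z_N<-R$. In particular $\|Dz\|_\infty\le6a_1$.

We have $\frac12\gamma'\|\nu^k\|^2\le\omega^3$ and $F(x^k,\epsilon^k)=F(x^k)+O(\bar\epsilon)$. Therefore (3.4) gives

$$\frac{F(x^k,\epsilon^k)-F(\mathbf 1)}{\omega^3}\le-b^TD^2z+\tfrac12z^TDHDz+\tfrac13\sum_{i=1}^N\tilde q_ia_i^2z_i^3+1+O(\gamma).$$

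Since $\tilde q_N\ge9$, the cubic term with $i=N$ is at most $-3a_N^2R^3\le-3\Theta a_1^2$. The other terms total at most

$$(6+36+144)NC_0a_1^2+2\le\Theta a_1^2.$$

Thus

$$F(x^k,\epsilon^k)\le F(\mathbf 1)-2\Theta a_1^2\omega^3. \tag{3.6}$$

By Proposition 2.2, every cluster point $x^*$ has $F(x^*)\le F(x^k,\epsilon^k)$. If the stable sign had no zero entry, we would have $\nabla F(x^*)=0$, contradicting Lemma 3.4.

The last assertion follows because PSPACE is closed under complement. ∎

### 3.4 Initialization at the origin

**Corollary 3.6.** *Fix a rational $p\in(0,1)$. For the exact model with $x^0=0$, $\epsilon^0=\mathbf 1$ and any rule in step 3, deciding from $(A,y,\lambda)$ whether the stable sign has a zero entry is PSPACE-hard.*

*Proof.* Take (3.3), and choose a rational $\epsilon_0\le\bar\epsilon$ of polynomial length with $\epsilon_0^p$ rational. It suffices to treat $\epsilon^0=\epsilon_0\mathbf 1$. Indeed, dividing $y$ and all $\epsilon^k$ by $\epsilon_0$, and $\lambda$ by $\epsilon_0^{2-p}$, divides the iterates by $\epsilon_0$.

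As in (2.2), add a variable $x_*$ and the term $\frac12(x_*-\Xi-c^Tx)^2$. Define $c$ by

$$\nabla f(\mathbf 1)+\lambda p\epsilon_0^{p-1}(\mathbf 1+c)=0 .$$

For large $\Xi$, the first iterate has $x^1=\mathbf 1$ and $x_*^1=\Xi+O(1)$. The hidden factors may now depend on $\gamma$, but not on $\Xi$, and they still have polynomial length.

For $k\ge1$, the optimality conditions show that $x^{k+1}$ minimizes $f(x)+\chi_kc^Tx+\lambda\sum_iw_i^k|x_i|$, where

$$\chi_k=\Xi+c^Tx^{k+1}-x_*^{k+1},\qquad|\chi_k|\le\lambda w_*^k .$$

If $|\chi_k|\le1$, comparison with $x=0$ gives $x^{k+1}=O(1)$. By induction, $x_*^k=\Xi+O(1)$ and $\chi_k=O(\Xi^{p-1})$ for all $k\ge1$.

The new variable thus stays positive and perturbs the gradient in $x$ by $O(\Xi^{p-1})$. At every iterate with $k\ge2$, and at every cluster point, it contributes $\lambda\Xi^p+O(\Xi^{p-1})$ to the objective. Choose $\Xi$ of polynomial length so that both errors are at most $\bar\epsilon$.

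Lemma 3.3 now applies from $x^1$ on. Lemma 3.4 applies to any cluster point without zero entries, and its bound exceeds (3.6) by more than $2\bar\epsilon$. The proof of Theorem 3.5 therefore gives the same two alternatives. ∎

**Remark 3.7.** These are worst-case results, and they are consistent with the early stabilization observed on random data in [1]. Theorem 2.3 uses the exact model and a badly conditioned matrix. Theorem 3.5 uses data exponentially close to a degenerate separable problem. We have not shown that the stable sign can be computed in polynomial space. We also leave open whether, for the exact model with $\epsilon^k=\mu^k\epsilon^0$, the number of sign changes is bounded independently of $A$, $y$ and $\lambda$.
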